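\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,dsfont,bm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\ID}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\csch}{csch}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\begin{document}

\begin{center}
{\LARGE Rigidity and the Choice of Thresholds for \\[8pt]
Truncated, Censored, and Payment-type Moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{quote}
{\bf\em Abstract}.
The method of truncated moments (MTuM) fits a loss model by matching conditional means on fixed windows, and each equation may have its own window. We ask which systems of windows should be used. The asymptotic covariance matrix of the truncated means is shown to have the rank of a plane bar framework whose joints lie on the Lorenz curve. Thus $m$ thresholds support at most $2m-3$ non-redundant truncated means. For generic thresholds, Laman's count decides redundancy in every system if and only if the density is on no interval of the form $q^{-3/2}$, with $q$ a polynomial of degree at most two. The Pareto laws with tail index $1/2$ and $2$ are among the exceptions. Censored and payment-type means obey two other counts, without exceptions. We then characterize the systems in which any $k$ windows identify every model whose likelihood ratios have fewer than $k$ critical points: no nonempty intersection of two windows, possibly equal, may lie strictly inside another window. For these systems and a wide class of exponential families, the MTuM equations have exactly one solution as soon as there is an observation between any two consecutive thresholds. Consequences for Pareto and lognormal fitting are worked out.

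\vspace{3mm}

{\bf\em Keywords \& Phrases}.
Claim Severity; Identifiability; Laman Graph; Lorenz Curve; Relative Efficiency; Truncated Moments; Weak Chebyshev Space.
\end{quote}

\section{Introduction}

A few extreme claims can dominate a likelihood fit of a severity distribution. One remedy is to match moments after trimming (Brazauskas et al., 2009) or winsorizing (Zhao et al., 2018) fixed proportions of the sample. Poudyal (2021) replaced the proportions by fixed thresholds and obtained the methods of {\em truncated} (MTuM), {\em censored} (MCM), and {\em payment-type} (MTCM) moments. His definition of MTuM has an unusual feature. The $j$th equation is conditioned on its own window $(d_j,u_j]$, and the windows may overlap. He lists the four ways in which two windows can overlap and computes the asymptotic covariance for each. This raises a question which seems not to have been asked. {\em How does the arrangement of the windows determine whether the moments are redundant, and whether they identify the parameters?}

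Earlier work treats either one window or all windows. Poudyal (2021, Theorem 3.2) settles existence and uniqueness for one window and one Pareto parameter. The sequel on grouped data (Poudyal, 2024) also has one parameter and points out the difficulty of having several. If all equations share a window and match the sufficient statistics of an exponential family, then MTuM is maximum likelihood for the truncated family, and concavity gives uniqueness (Barndorff-Nielsen, 1978). That argument is lost when the windows differ. At the other extreme, the truncated means on all windows determine the distribution (Ruiz and Navarro, 1996).

We give two main results for finite systems. Theorem \ref{thm:counts} decides redundancy for all three types of moments by counting thresholds, and finds every density for which the count can fail on an open set of thresholds. Theorem \ref{thm:ident} shows that a single forbidden arrangement of four endpoints governs global identification, for any number of parameters. It leads to an existence theorem which contains the one-parameter result of Poudyal.

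The tools come from two areas. The count $2m-3$ for plane frameworks is due to Pollaczek-Geiringer (1927) and Laman (1970). It is known to govern the slopes of the edges as well as their lengths (Whiteley, 1996; Martin, 2003). We adapt the standard inductive proof (Tay and Whiteley, 1985) to joints confined to a curve. The special role of conics is described by Bolker and Roth (1980); see also Crespo Ruiz and Santos (2023). The count for payment-type means is deduced from a theorem of Whiteley (1989). The second area is the theory of Chebyshev systems (Karlin and Studden, 1966), where matching ordinary moments forces sign changes; see Lindsay and Roeder (1997) for a statistical use. For truncated means the relevant functions depend on the unknown distribution, and whether they form a weak Chebyshev system is the point to be decided.

Section \ref{sec:systems} treats redundancy, and Section \ref{sec:ident} treats identification and existence. Section \ref{sec:pareto} specializes the results to the Pareto I model and a lognormal alternative. Section \ref{sec:concl} lists open problems. The more technical proofs are collected in Appendix \ref{app}.

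\section{Systems of Threshold Moments}
\label{sec:systems}

\subsection{Definition}

Let $X_1,\ldots,X_n$ be {\em i.i.d.} copies of $X$, whose cdf $F$ has a positive continuous density $f$ on an open interval $J$. We use one moment function $h$ in all equations, assumed smooth with $h'>0$. Replacing $X$ by $h(X)$, we may take $h(x)=x$.

A {\em system} is a set of $k\ge1$ distinct windows $W_j=(d_j,u_j]$ with $d_j<u_j$ in $J$. Its {\em thresholds} are the distinct endpoints $t_1<\cdots<t_m$, and its {\em cells} are the intervals $(t_i,t_{i+1}]$. The $d_j$ are the {\em lower} and the $u_j$ the {\em upper} thresholds; a threshold can be both. The {\em pattern} of the system is the graph on $\{1,\ldots,m\}$ with an edge $ii'$ for each window $(t_i,t_{i'}]$. The truncated, censored, and payment-type means of $W_j$ are, respectively,
\[
\mu_j=\E[X\mid d_j<X\le u_j],\qquad
\E[(X\vee d_j)\wedge u_j],\qquad
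\E[X\wedge u_j\mid X>d_j].
\]
Their sample versions use the empirical distribution. For a parametric model, the MTuM equations are $\mu_j(\bm\theta)=\widehat\mu_j$, $1\le j\le k$.

\begin{defn}
A system is {\em non-redundant} for MTuM, MCM, or MTCM if the asymptotic covariance matrix of the corresponding $k$ sample means is nonsingular.
\end{defn}

Fix $t_0\in J$ and put
\[
L(t):=\int_{t_0}^t xf(x)\,dx,\qquad P(t):=(F(t),L(t)).
\]
Up to an affine map $P$ is the Lorenz curve, but its definition needs no finite mean. Since $dL/dF=t$, the curve is strictly convex, so no three of its points are collinear. The slope of the chord from $P(d_j)$ to $P(u_j)$ is $\mu_j$.

Regard these chords as bars. A {\em self-stress} is a vector $(\omega_1,\ldots,\omega_k)$ such that
\begin{equation}
\label{eq:stress}
\sum_{j:\,d_j=t}\omega_j\big(P(u_j)-P(t)\big)
+\sum_{j:\,u_j=t}\omega_j\big(P(d_j)-P(t)\big)=0
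\quad\text{at every threshold } t.
\end{equation}

\subsection{Asymptotic Properties}

Let $p_j:=F(u_j)-F(d_j)$ and $\phi_j(x):=(x-\mu_j)\ID\{x\in W_j\}$. Then
$\widehat\mu_j-\mu_j=\sum_i\phi_j(X_i)/\sum_i\ID\{X_i\in W_j\}$, and therefore
\[
\widehat{\bm\mu}\sim\mathcal{AN}\left(\bm\mu,\tfrac1n\bm\Sigma\right),
\qquad
\Sigma_{jj'}=\frac{\E[\phi_j(X)\phi_{j'}(X)]}{p_jp_{j'}};
\]
compare Poudyal (2021, Theorem 2.2). Let $\mathscr L$ be the space of functions which are affine on each cell, vanish outside $(t_1,t_m]$, and have mean zero under $F$. It has dimension $2m-3$ and contains every $\phi_j$.

\begin{thm}
\label{thm:stress}
We have $\bm\Sigma\bm c=0$ if and only if $(c_j/p_j^2)_{j\le k}$ is a self-stress. The rank of $\bm\Sigma$ is at most $2m-3$, with equality if and only if the $\phi_j$ span $\mathscr L$.
\end{thm}

\begin{proof}
Put $\omega_j=c_j/p_j^2$ and write $P(u_j)-P(d_j)=(p_j,\lambda_j)$. Then $\bm c'\bm\Sigma\bm c=\E[\Phi(X)^2]$, where
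\[
\Phi(x)=\sum_j\omega_j(p_jx-\lambda_j)\ID\{x\in W_j\}.
\]
The function $\Phi$ is piecewise affine and vanishes to the left of $t_1$. On crossing a threshold $t$, its formula changes by $ax-b$, where $(a,b)$ is the left side of \eqref{eq:stress}. Hence $\Phi\equiv0$ exactly when $\bm\omega$ is a self-stress. The second statement holds because $\bm\Sigma$ is the Gram matrix of the functions $\phi_j/p_j$.
\end{proof}

\begin{note}
\label{note:exact}
Redundancy has an exact meaning too. Suppose that $\phi_k$ is a combination of $\phi_1,\ldots,\phi_{k-1}$, and let $G$ be any distribution giving positive mass to each window. If $G$ and $F$ have the same first $k-1$ truncated means, then $\int\phi_j\,dG=0$ for $j<k$, and hence for $j=k$. So they have the same last truncated mean. \qed
\end{note}

The joints $P(t_i)$ cannot be moved freely in the plane, so Laman's theorem does not apply directly. The obstruction turns out to be the following class of densities.

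\begin{defn}
The density $f$ is {\em exceptional} if $f=q^{-3/2}$ on some open subinterval of $J$, where $q$ is a polynomial of degree at most two that is positive there.
\end{defn}

The next lemma is a form of Monge's classical differential equation for conics. By a {\em conic} we mean the zero set of a nonzero polynomial of degree at most two.

\begin{lemma}
\label{lem:conic}
If $f=q^{-3/2}$ on an interval, then the corresponding arc of $P$ lies on a conic. If some arc of $P$ lies on a conic, then $f$ is exceptional.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

The {\em grid} is the system of nine windows $(t_i,t_{i'}]$, $1\le i\le3<i'\le6$, which combines three deductibles with three limits. Its pattern is the complete bipartite graph $K_{3,3}$.

\begin{lemma}[Bolker and Roth, 1980]
\label{lem:grid}
The grid has a nonzero self-stress if and only if $P(t_1),\ldots,P(t_6)$ lie on a conic.
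\end{lemma}

\begin{proof}
A short proof is included in Appendix \ref{app}.
\end{proof}

For a subsystem $S$, let $k_S$, $m_S$, and $l_S$ be its numbers of windows, thresholds, and lower thresholds. Consider the following counts, each imposed on {\em every} subsystem $S$:
\begin{equation}
\label{eq:counts}
\text{MCM: } k_S\le m_S-1,\qquad
\text{MTCM: } k_S\le m_S+l_S-2,\qquad
\text{MTuM: } k_S\le 2m_S-3.
\end{equation}
They depend only on the pattern. Call a pattern {\em generically non-redundant} if it is non-redundant for an open dense set of threshold vectors $t_1<\cdots<t_m$ in $J$.

\begin{thm}
\label{thm:counts}
For each method, its count in \eqref{eq:counts} is necessary for non-redundancy. Conversely:
\begin{enumerate}[label=(\roman*)]
\item For MCM, the count implies non-redundancy for all thresholds.
\item For MTCM, the count implies generic non-redundancy.
\item For MTuM, the count implies generic non-redundancy for every pattern if and only if $f$ is not exceptional.
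\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Identification by Truncated Moments}
\label{sec:ident}

Non-redundant means need not identify the parameters. For example, two windows centered at the mean of a normal distribution give truncated means which do not depend on its variance. We now look for the systems that are free of such failures.

\subsection{Definition}

Only the restriction of a density to $I:=[t_1,t_m]$ matters here, and only up to a constant factor. Let $\mathscr F$ be the set of positive $C^1$ functions on $I$, and let $\bm\mu(f)$ be the vector of truncated means of $f\in\mathscr F$.

\begin{defn}
A system of $k$ windows is {\em identifying} if $\bm\mu(f)\ne\bm\mu(g)$ whenever $f,g\in\mathscr F$ and $(\log(g/f))'$ has at most $k-1$ zeros in $I$. A model $\{f_{\bm\theta}\}\subset\mathscr F$ has {\em order $k$} if this bound on the zeros holds for any two distinct parameter values.
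\end{defn}

Thus, for an identifying system and any model of order $k$, the MTuM equations have at most one solution, whatever the data.

\begin{note}
The order does not depend on the choice of $h$. For two members of the lognormal, gamma, inverse Gaussian, or Lomax family, $(\log(g/f))'$ is a positive function times $a+b\log x$, $a+bx$, $a+bx^2$, or $a+bx$, respectively, with $(a,b)\ne(0,0)$. For Weibull densities with shapes $\tau\ge\tau'$, it is $x^{-1}(\tau-\tau'+bx^{\tau'}-cx^{\tau})$ with $b,c>0$, which has at most one positive zero by Descartes' rule. These five two-parameter models therefore have order two. The three-parameter generalized inverse Gaussian model gives $a+b/x+c/x^2$ and has order three. \qed
\end{note}

For $f\in\mathscr F$, define $K_j(t):=-\int_{t_1}^t\phi_j(x)f(x)\,dx$. This continuous function vanishes outside $(d_j,u_j)$, and
\begin{equation}
\label{eq:K}
K_j(t)=\mu_j\big(F(t)-F(d_j)\big)-\big(L(t)-L(d_j)\big)>0,\qquad d_j<t<u_j.
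\end{equation}
It is the height of the $j$th chord above the Lorenz curve. We will use one consequence repeatedly. On a cell, $\sum c_jK_j$ is a strictly concave, affine, or strictly convex function of $F(t)$ according as the sum of the $c_j$ over the windows covering the cell is positive, zero, or negative.

A {\em word} is a finite list of numbers and of functions on intervals, read from left to right. Its number of {\em runs}, denoted by $N$, is the greatest length of a subsequence of nonzero values with alternating signs. Clearly $N$ is subadditive under concatenation.

\begin{lemma}
\label{lem:crit}
For a system of $k$ windows, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The system is identifying.
\item For every $f\in\mathscr F$, no continuous $\rho$ with at most $k-1$ zeros in $I$ satisfies $\int_IK_j\rho=0$ for all $j$.
\item For every $f\in\mathscr F$ and every $\bm c\ne0$, we have $1\le N\big(\sum_jc_jK_j\big)\le k$.
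\end{enumerate}
If they fail, then two members of some $k$-parameter exponential family of order $k$ have the same truncated means.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Uniqueness}

Two arrangements produce too many runs.

\begin{lemma}
\label{lem:bad}
(a) If $d_1<d_2<c\le u_2<u_1$, then for some $f\in\mathscr F$ a combination of $K_1,K_2$ has at least three runs on $(d_1,c)$.

(b) If $d_1\le d_2<d_3<u_1<u_2\le u_3$, then for some $f\in\mathscr F$ a combination of $K_1,K_2,K_3$ has at least five runs on $(d_2,u_2)$.
\end{lemma}

\begin{proof}
It is enough to find a smooth $f\ge0$ giving positive mass to the windows involved. Indeed, finitely many strict signs persist when $f$ is replaced by $f+\varepsilon$ with small $\varepsilon>0$.

(a) Fix $c'\in(d_2,c)$ and let $f$ vanish exactly on $[c',u_2]$. Then $K_2$ is zero at $d_2$ and $c'$ and positive between them. Also $K_1>0$ on $[d_2,c']$, since $W_1$ has mass on both sides of this interval. For small $\lambda>0$, the function $K_2-\lambda K_1$ takes the signs $-,+,-$.

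(b) Let $f$ be positive exactly on $(d_2,u_2)$. In effect $d_1=d_2$ and $u_3=u_2$. Since $\mu_1<\mu_2<\mu_3$, the second chord lies above the other two, and
\[
a:=K_2(d_3)/K_1(d_3)>1,\qquad b:=K_2(u_1)/K_3(u_1)>1.
\]
The function $K=aK_1-K_2+bK_3$ vanishes at $d_2,d_3,u_1,u_2$. On the three intervals between these points, the sums of the coefficients are $a-1$, $a+b-1$, and $b-1$. So $K$ is strictly concave in $F(t)$, and hence positive, inside each of them. For small $\lambda>0$, the function $K-\lambda K_2$ takes the signs $+,-,+,-,+$.
\end{proof}

The main result of this section shows that excluding these two arrangements is enough.

\begin{thm}
\label{thm:ident}
For any system, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every subsystem, including the system itself, is identifying.
\item Every subsystem of two or three windows is identifying.
\item There are no indices $i,j,l$, with $i=l$ allowed, such that
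\begin{equation}
\label{eq:forbidden}
d_j<d_l<u_i<u_j.
\end{equation}
\end{enumerate}
If the $2k$ endpoints are distinct, then these are also equivalent to each of the following.
\begin{enumerate}[label=(\roman*),start=4]
\item The system is identifying.
\item The windows can be numbered so that $(d_j)$ and $(u_j)$ both increase and $u_j<d_{j+2}$ for $j\le k-2$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (i) implies (ii) and (iv).

\medskip\noindent
{\em (ii) implies (iii).} Suppose \eqref{eq:forbidden} holds. If $d_i>d_j$ or $u_l<u_j$, then $W_i$ or $W_l$ lies strictly inside $W_j$, and Lemma \ref{lem:bad}(a) applies to that pair. Otherwise Lemma \ref{lem:bad}(b) applies to $W_i,W_j,W_l$. In both cases (ii) fails by Lemma \ref{lem:crit}.

\medskip\noindent
{\em (iii) implies (i).} Condition (iii) passes to subsystems. By Lemma \ref{lem:crit}, it is therefore enough to prove $1\le N(K)\le k$ for $K=\sum c_jK_j$ with all $c_j\ne0$.

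{\em Step 1: the structure of the system.}
Call a cell $(a,b]$ a {\em core} if $a$ is a lower and $b$ an upper threshold. If $d<u$ are a lower and an upper threshold, then $(d,u]$ contains a core. To find it, let $b$ be the first upper threshold above $d$, and $a$ the last lower threshold below $b$. In particular, every window contains a core.

List the cores from left to right as $(a_r,b_r]$, $1\le r\le R$. By (iii), a window containing the $r$th core begins at $a_r$ or ends at $b_r$. So a window contains either one core or two consecutive cores. In the second case it equals $(a_r,b_{r+1}]$, and we call it the $r$th {\em bridge}.

For $r<R$, let $s_r$ be the last upper threshold in $[b_r,a_{r+1}]$. This interval contains no core, so $[b_r,s_r)$ contains no lower threshold. It follows that a window with $d_j<s_r<u_j$ contains both neighboring cores, and thus is the $r$th bridge. Put $s_0=t_1$ and $s_R=t_m$. Every window whose interior meets $[s_{r-1},s_r]$ then contains the $r$th core. Hence $K=K^{(r)}$ on $[s_{r-1},s_r]$, where $K^{(r)}$ is the sum of $c_jK_j$ over the $k_r$ windows containing that core.

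{\em Step 2: $1\le N(K^{(r)})\le k_r$.}
Write $(a,b]$ for the core, and split
\[
K^{(r)}=K_-+c_0K_0+K_+.
\]
Here $K_-$ collects the $k_-$ windows $(d_j,b]$ with $d_j<a$, and $K_+$ collects the $k_+$ windows $(a,u_j]$ with $u_j>b$. The middle term belongs to $(a,b]$, with $c_0=0$ if this is not a window of the system. Let $\gamma_-$ and $\gamma_+$ be the sums of the coefficients in $K_-$ and $K_+$.

If $k_+>0$, exactly one term is nonzero just left of the largest $u_j$. The case $k_->0$ is symmetric, and otherwise there is only one term. So $K^{(r)}\not\equiv0$.

The function $\sigma(t):=\E[X\mid a<X\le t]$ is strictly increasing. By \eqref{eq:K}, for $t>a$,
\[
K_+(t)=\big(F(t)-F(a)\big)\,\psi(\sigma(t)),\qquad
\psi(y):=\sum c_j(\mu_j-y)_+,
\]
where the sum is over the windows in $K_+$. The function $\psi$ is linear between its $k_+$ knots, has slope $-\gamma_+$ before the first, and vanishes from the last one on. So the word $(\gamma_+,\psi)$ has no more runs than $\gamma_+$ followed by the values of $\psi$ at all knots but the last. Since $K^{(r)}=K_+$ on $[b,t_m]$, this and the symmetric argument give
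\begin{equation}
\label{eq:sides}
N\big(\gamma_+,\,K^{(r)}|_{[b,t_m]}\big)\le k_+,\qquad
N\big(K^{(r)}|_{[t_1,a]},\,\gamma_-\big)\le k_-.
\end{equation}

On $[a,b]$, the function $K^{(r)}$ is concave, affine, or convex in $F(t)$ according to the sign of $\gamma:=\gamma_-+c_0+\gamma_+$. The signs of its successive runs there form a subsequence of the signs of $(K^{(r)}(a),\gamma,K^{(r)}(b))$. Moreover, a nonzero $\gamma$ has the sign of one of its three summands. Therefore, by \eqref{eq:sides},
\[
N(K^{(r)})\le N\big(K^{(r)}|_{[t_1,a]},\,\gamma_-,\,c_0,\,\gamma_+,\,K^{(r)}|_{[b,t_m]}\big)
\le k_-+\ID\{c_0\ne0\}+k_+=k_r.
\]

{\em Step 3: joining the pieces.}
Let $B$ be the number of bridges in the system, so that $\sum_rk_r=k+B$. If the $r$th bridge is present, then $K(s_r)\ne0$, and the two pieces meeting at $s_r$ share a run. Hence $N(K)\le\sum_rk_r-B=k$. If $B>0$, this also shows $K\not\equiv0$. If $B=0$, the functions $K^{(r)}$ are nonzero on disjoint sets, and again $K\not\equiv0$.

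\medskip\noindent
{\em (iv) implies (v).} Number the windows so that $d_1<\cdots<d_k$, put $d_{k+1}=\infty$, and choose points $x_i\in(d_i,u_i\wedge d_{i+1})$. Suppose $u_{j+1}<u_j$ for some $j$. Lemma \ref{lem:bad}(a) gives an $f$ and a combination of $K_j,K_{j+1}$ which alternates at three points of $(d_j,u_{j+1}\wedge d_{j+2})$. We add the other windows one at a time.

For $i=j+2,\ldots,k$, the function $K_i$ vanishes at all points used so far, so a suitable multiple of it creates a new run at $x_i$. Next, for $i=j-1,\ldots,1$, the current combination vanishes at $x_i$, so a small multiple of $K_i$ creates a new run there and keeps the old ones. We obtain $k+1$ runs, contrary to Lemma \ref{lem:crit}. Thus $(u_j)$ increases.

Now suppose $d_{j+2}<u_j$. Start with the five runs given by Lemma \ref{lem:bad}(b) for $W_j,W_{j+1},W_{j+2}$. Add small multiples of $K_{j-1},\ldots,K_1$ as before. Then add small multiples of $K_{j+3},\ldots,K_k$, each creating a run just left of its upper threshold. This gives $k+2$ runs, again a contradiction.

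\medskip\noindent
{\em (v) implies (iii).} Under (v), the inequalities \eqref{eq:forbidden} would force $i<j<l$, and then $u_i<d_{i+2}\le d_l$, which is impossible.
\end{proof}

\begin{note}
\label{note:strip}
The {\em strip} on $t_1<\cdots<t_m$ consists of all cells and all unions of two adjacent cells. None of its $2m-3$ windows has two thresholds in its interior, so it satisfies (iii). Its functions $K_j$ are thus linearly independent, and its $\phi_j$ form a basis of $\mathscr L$.

Condition (c) of Lemma \ref{lem:crit} involves only the independence and the span of the $K_j$. So any $2m-3$ windows that are non-redundant for every $f$ are identifying. An example is the system with edges $12,13,14,23,34$. It has no nonzero self-stress, as one sees by applying \eqref{eq:stress} at $t_2$, $t_4$, and $t_1$ in turn. Yet $(t_2,t_3]$ lies strictly inside $(t_1,t_4]$. Hence (iv) does not imply (i) when endpoints are shared. \qed
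\end{note}

\subsection{Existence}

Consider the exponential family on $I$ given by
\begin{equation}
\label{eq:expfam}
f_{\bm\theta}(x)\propto f_0(x)\exp\{\bm\theta\cdot\bm T(x)\},\qquad \bm\theta\in\R^k,
\end{equation}
where $f_0\in\mathscr F$ and $\bm T$ is smooth. Assume that, for every $\bm a\ne0$, the derivative of $\bm a\cdot\bm T$ has at most $k-1$ zeros in $I$, counted with multiplicity. This holds for $\bm T(x)=(x,\ldots,x^k)$, and for the sufficient statistics of the lognormal, gamma, and generalized inverse Gaussian families.

\begin{thm}
\label{thm:exist}
For an identifying system of $k$ windows, the map $\bm\theta\mapsto\bm\mu(f_{\bm\theta})$ is a diffeomorphism of $\R^k$ onto $\mathcal M:=\{\bm\mu(g):g\in\mathscr F\}$. If each interval $(t_i,t_{i+1})$ contains an observation, then the MTuM equations have exactly one solution $\widehat{\bm\theta}\in\R^k$. Under the model, $\widehat{\bm\theta}$ is asymptotically normal with a nonsingular covariance matrix.
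\end{thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

The solution defines a density on $I$. Whether its formula is integrable on all of $J$ is a further condition. For $k=1$, $f_0=1$, and $T(x)=x$, we have $\mathcal M=(d,u)$, and the coefficient of $x$ is negative exactly when $\widehat\mu<(d+u)/2$. This is Theorem 3.2 of Poudyal (2021). A two-parameter counterpart is given in Theorem \ref{thm:lognormal}.

\section{Pareto I Distribution}
\label{sec:pareto}

Let $Y$ have the survival function $(x_0/y)^\alpha$, $y>x_0$, with $x_0$ known. Then $\log(Y/x_0)$ is exponential with mean $\theta=1/\alpha$.

\subsection{Redundant Moments}

\begin{prop}
\label{prop:pareto}
(a) For $r>0$, the density of $X=Y^r$ is exceptional if and only if $\alpha=r/2$ or $\alpha=2r$. In these cases the matrix $\bm\Sigma$ of every grid has rank eight.

(b) The density of $X=\log(Y/x_0)$ is not exceptional, and the matrix $\bm\Sigma$ of every grid has rank nine.
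\end{prop}

\begin{proof}
(a) Here $f^{-2/3}$ is a multiple of $x^{2(1+\alpha/r)/3}$. This is a polynomial of degree at most two exactly when $\alpha/r\in\{1/2,2\}$. In those cases $\bm\Sigma$ is singular by Lemmas \ref{lem:conic} and \ref{lem:grid}. A self-stress vanishes on the bars at a joint of degree at most two, since no three joints are collinear. The grid without any one bar can be dismantled by removing such joints. So any eight of its windows are non-redundant.

(b) Here $f^{-2/3}$ is a nonconstant exponential function. The curve $P$ is an affine image of $(e^{-\alpha t},te^{-\alpha t})$. On it, the equation of a conic becomes a nontrivial combination of
\[
1,\quad e^{-\alpha t},\quad te^{-\alpha t},\quad e^{-2\alpha t},\quad te^{-2\alpha t},\quad t^2e^{-2\alpha t}.
\]
By repeated use of Rolle's theorem, it has at most five zeros. Now apply Lemma \ref{lem:grid}.
\end{proof}

For $\alpha=2$ and $\alpha=1/2$, the truncated mean of $Y$ on $(d,u]$ is $2du/(d+u)$ and $\sqrt{du}$, respectively. By Note \ref{note:exact}, any distribution whose truncated mean is the harmonic mean of the endpoints on eight windows of a grid has the same property on the ninth, provided that window has positive mass. The same holds for the geometric mean.

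\subsection{Asymptotic Relative Efficiency}

Let $X=\log(Y/x_0)$, and suppose that several windows are used to estimate the single parameter $\theta$. After redundant windows are discarded, the optimally weighted moment estimator has asymptotic variance $(\dot{\bm\mu}'\bm\Sigma^{-1}\dot{\bm\mu})^{-1}/n$, where $\dot{\bm\mu}=d\bm\mu/d\theta$ (Hansen, 1982). Its asymptotic relative efficiency with respect to maximum likelihood is $\mbox{ARE}=\theta^2\dot{\bm\mu}'\bm\Sigma^{-1}\dot{\bm\mu}$.

\begin{thm}
\label{thm:are}
Let $p=F(t_m)-F(t_1)$ and $z=(t_m-t_1)/(2\theta)$. Every system satisfies
\[
\mbox{\rm ARE}\le p\,\big(1-z^2\csch^2z\big).
\]
Equality holds if and only if adjoining the window $(t_1,t_m]$ does not increase the rank of $\bm\Sigma$. In particular, it holds for the strip. The system of $M$ adjacent cells of equal length has $\mbox{\rm ARE}=p\,(1-(z/M)^2\csch^2(z/M))$, which tends to zero as $M\to\infty$.
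\end{thm}

\begin{proof}
The score is $s(x)=(x-\theta)/\theta^2$, and $\dot\mu_j=\E[\phi_j(X)s(X)]/p_j$. Hence $\mbox{ARE}=\theta^2\|\Pi s\|^2$, where $\Pi$ is the projection in $L^2(F)$ onto the span of the $\phi_j$. Let $\phi_*$ belong to the window $(t_1,t_m]$. The difference $s-\phi_*/\theta^2$ is constant on that window, so it is orthogonal to $\mathscr L$. Therefore
\[
\mbox{ARE}=\|\Pi\phi_*\|^2/\theta^2\le\|\phi_*\|^2/\theta^2,
\]
with equality exactly when $\phi_*$ is in the span. The conditional variance of $X$ on a window of length $2\theta z$ is $\theta^2(1-z^2\csch^2z)$, which gives the bound. For adjacent cells the $\phi_j$ are orthogonal and $\langle\phi_*,\phi_j\rangle=\|\phi_j\|^2$. So $\|\Pi\phi_*\|^2=\sum_j\|\phi_j\|^2$, and the last formula follows.
\end{proof}

Table \ref{tab} shows the size of the effect. Cutting a window into cells discards their relative probabilities, and with them most of the information. The overlapping windows of the strip restore all of it.

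\begin{table}[hbt]
\centering
\caption{Values of ARE from Theorem \ref{thm:are}, with $F(t_1)=0.05$, $F(t_m)=0.95$, and $M$ equal cells.}
\label{tab}
\medskip
\begin{tabular}{l|cccc}
\hline
System & $M=1$ & $M=2$ & $M=4$ & $M=8$ \\
\hline\hline
Cells only & .442 & .146 & .040 & .010 \\
Strip & .442 & .442 & .442 & .442 \\
\hline
\end{tabular}
\end{table}

\subsection{A Lognormal Alternative}

Take two distinct windows for the logarithm of the loss, with $d_1\le d_2$ and $u_1\le u_2$. Assume that each interval $(t_i,t_{i+1})$ contains an observation. Let $\widehat\alpha_j$ be the unique real $\alpha$ for which the density proportional to $e^{-\alpha x}$ on $W_j$ has mean $\widehat\mu_j$. When it is positive, $\widehat\alpha_j$ is the MTuM estimate of the Pareto tail index from that window.

\begin{thm}
\label{thm:lognormal}
A lognormal distribution matching both truncated means of the logarithm exists if and only if $\widehat\alpha_1<\widehat\alpha_2$. It is then unique.
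\end{thm}

\begin{proof}
By Theorems \ref{thm:ident} and \ref{thm:exist}, exactly one function $\exp(\theta_1x+\theta_2x^2)$ matches both means. It is proportional to a normal density exactly when $\theta_2<0$.

Define $\alpha_j(\bm\theta)$ from $\mu_j(\bm\theta)$ as above. The continuous function $\alpha_2-\alpha_1$ vanishes when $\theta_2=0$. Conversely, if $\alpha_1=\alpha_2$, then $(-\alpha_1,0)$ gives the same means as $\bm\theta$, so $\theta_2=0$ by uniqueness. Thus $\alpha_2-\alpha_1$ has a constant sign on each of the half-planes $\theta_2<0$ and $\theta_2>0$.

To find the signs, center the parabola at the midpoint of $W_1$, so that $\alpha_1=0$. The midpoint of $W_2$ lies further right. Reflection about it shows that $\mu_2$ is below this midpoint if $\theta_2<0$ and above it if $\theta_2>0$. So $\alpha_2>0$ in the first case and $\alpha_2<0$ in the second.
\end{proof}

\section{Concluding Remarks}
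\label{sec:concl}

Both parts of our question have answers that can be read from the order of the thresholds. Redundancy is governed by the counts \eqref{eq:counts}, apart from special thresholds and exceptional densities. Identification by every subsystem is equivalent to the absence of \eqref{eq:forbidden}. For windows with distinct endpoints, the rule is that no window should contain another and no loss should fall into three windows.

Several problems remain. First, with shared endpoints a system can be identifying although one of its subsystems is not (Note \ref{note:strip}). Lemma \ref{lem:crit} characterizes such systems analytically, but we have no combinatorial description of them. Second, the necessity in Theorem \ref{thm:ident} concerns all models of a given order, and a particular model may tolerate further arrangements. Third, we have used one moment function throughout. Different functions $h_j$, or a mixture of the three types of moments, should lead to other counts.

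\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Barndorff-Nielsen, O. (1978). {\em Information and Exponential Families in Statistical Theory}. Wiley.
\item Bolker, E. D. and Roth, B. (1980). When is a bipartite graph a rigid framework? {\em Pacific J. Math.}, 90, 27--44.
\item Brazauskas, V., Jones, B. L., and Zitikis, R. (2009). Robust fitting of claim severity distributions and the method of trimmed moments. {\em J. Statist. Plann. Inference}, 139, 2028--2043.
\item Crespo Ruiz, L. and Santos, F. (2023). Bar-and-joint rigidity on the moment curve coincides with cofactor rigidity on a conic. {\em Combinatorial Theory}, 3(1). arXiv:2106.08923.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. {\em Econometrica}, 50, 1029--1054.
\item Jones, R. C. and Karlovitz, L. A. (1970). Equioscillation under nonuniqueness in the approximation of continuous functions. {\em J. Approx. Theory}, 3, 138--145.
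\item Karlin, S. and Studden, W. J. (1966). {\em Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\item Laman, G. (1970). On graphs and rigidity of plane skeletal structures. {\em J. Engrg. Math.}, 4, 331--340.
\item Lindsay, B. and Roeder, K. (1997). Moment-based oscillation properties of mixture models. {\em Ann. Statist.}, 25, 378--386.
\item Martin, J. L. (2003). Geometry of graph varieties. {\em Trans. Amer. Math. Soc.}, 355, 4151--4169.
\item Pollaczek-Geiringer, H. (1927). \"Uber die Gliederung ebener Fachwerke. {\em Z. Angew. Math. Mech.}, 7, 58--72.
\item Poudyal, C. (2021). Truncated, censored, and actuarial payment-type moments for robust fitting of a single-parameter Pareto distribution. {\em J. Comput. Appl. Math.}, 388, 113310.
\item Poudyal, C. (2024). Robust estimation of the tail index of a single parameter Pareto distribution from grouped data. arXiv:2401.14593.
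\item Ruiz, J. M. and Navarro, J. (1996). Characterizations based on conditional expectations of the doubled truncated distribution. {\em Ann. Inst. Statist. Math.}, 48, 563--572.
\item Tay, T.-S. and Whiteley, W. (1985). Generating isostatic frameworks. {\em Structural Topology}, 11, 21--69.
\item Whiteley, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. {\em Discrete Comput. Geom.}, 4, 75--95.
\item Whiteley, W. (1996). Some matroids from discrete applied geometry. {\em Contemp. Math.}, 197, 171--311.
\item Zhao, Q., Brazauskas, V., and Ghorai, J. (2018). Robust and efficient fitting of severity models and the method of Winsorized moments. {\em ASTIN Bull.}, 48, 275--309.
\end{list}

\begin{appendices}

\section{Proofs}
\label{app}

\begin{proof}[\bf Proof of Lemma \ref{lem:conic}]
Let $z(t)=(1,F(t),L(t))^\top$, $y(t)=(0,1,t)^\top$, and $e=(0,0,1)^\top$, so that $z'=fy$ and $y'=e$. For a symmetric matrix $Q=(Q_{ij})_{i,j=0}^2$, put $q:=y^\top Qy=Q_{11}+2Q_{12}t+Q_{22}t^2$. Then
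\begin{equation}
\label{eq:conic}
(z^\top Qz)'=2f\,z^\top Qy,\qquad
(z^\top Qy)'=fq+z^\top Qe,\qquad
(z^\top Qe)'=fq'/2.
\end{equation}

Suppose $z^\top Qz=0$ on an interval, with $Q\ne0$. Since the arc does not lie on a line, $q\not\equiv0$. By \eqref{eq:conic}, $fq=-z^\top Qe$ is differentiable and $(fq)'=-fq'/2$. On a subinterval where $q\ne0$, this gives $f=C|q|^{-3/2}$ with $C>0$. So $f$ is exceptional.

Conversely, let $f=q^{-3/2}$, and read $Q_{11},Q_{12},Q_{22}$ from $q$. Then $fq+z^\top Qe$ has derivative zero. Choose $Q_{02}$, $Q_{01}$, and $Q_{00}$ in turn so that $fq+z^\top Qe$, $z^\top Qy$, and $z^\top Qz$ vanish at one point. By \eqref{eq:conic}, all three vanish on the interval.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:grid}]
Let $z_i=(1,F(t_i),L(t_i))^\top$. The matrices $Z_1=[z_1,z_2,z_3]$ and $Z_2=[z_4,z_5,z_6]$ are invertible. Arrange the nine numbers $\omega_j$ in a $3\times3$ matrix $\Omega$, with rows indexed by the lower thresholds. Condition \eqref{eq:stress} says that
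\[
\Omega Z_2^\top=D_1Z_1^\top\quad\text{and}\quad Z_1\Omega=Z_2D_2
\]
for some diagonal matrices $D_1,D_2$. Equivalently, $Z_1\Omega Z_2^\top=Z_1D_1Z_1^\top=Z_2D_2Z_2^\top$. So a nonzero self-stress exists exactly when the six matrices $z_iz_i^\top$ are linearly dependent. Symmetric $3\times3$ matrices form a space of dimension six. Hence dependence means that $z_i^\top Qz_i=0$ for all $i$ and some symmetric $Q\ne0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:counts}]
In each case the covariance matrix is the Gram matrix of the influence functions, so we must decide when these are linearly independent. The functions $1$, $x\wedge t_i$, and $\ID\{x>t_i\}$, $1\le i\le m$, are linearly independent in $L^2(F)$, as their jumps and corners show.

\medskip\noindent
{\em Censored means.} The $j$th influence function is $x\wedge u_j-x\wedge d_j$ minus its mean. A combination vanishes exactly when the same combination of the signed incidence vectors of the edges vanishes. So independence holds exactly when the pattern is a forest, which is the first count.

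\medskip\noindent
{\em Payment-type means.} Let $A(t):=\int_{t_0}^t(1-F(x))\,dx$. The $j$th influence function is a positive multiple of
\[
x\wedge u_j-x\wedge d_j-\big(A(u_j)-A(d_j)\big)\frac{\ID\{x>d_j\}}{1-F(d_j)}.
\]
Introduce a variable $a_t$ for each threshold $t$, and variables $b_d,s_d$ for each lower threshold $d$. The influence functions are independent exactly when the linear forms
\begin{equation}
\label{eq:forms}
a_{u_j}-a_{d_j}-\big(A(u_j)-A(d_j)\big)s_{d_j},\qquad 1\le j\le k,
\end{equation}
are independent. The forms of a subsystem $S$ involve $m_S+l_S$ variables. They vanish at the two independent vectors $(a_t,s_d)=(1,0)$ and $(a_t,s_d)=(A(t),1)$. This proves necessity.

For sufficiency we use the picture theorem of Whiteley (1989), for pictures on a line. Let $H\subset D\times V$ be a finite set of pairs. Suppose that every nonempty $H'\subset H$ satisfies
\begin{equation}
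\label{eq:whiteley}
|H'|\le|V'|+2|D'|-2,
\end{equation}
where $D'$ and $V'$ are the projections of $H'$. The theorem states that the forms $a_t-b_d-A_ts_d$, $(d,t)\in H$, are then independent for all $(A_t)\in\R^V$ outside the zero set of a nonzero polynomial.

Let $H$ consist of the pairs $(d_j,u_j)$ and the pairs $(d,d)$ for all lower thresholds $d$, and let $A_t=A(t)$. Subtracting the form of $(d_j,d_j)$ from that of $(d_j,u_j)$ gives \eqref{eq:forms}. So independence for $H$ implies independence of \eqref{eq:forms}.

Suppose that some $H'$ violates \eqref{eq:whiteley}. Adding the missing pairs $(d,d)$, $d\in D'$, preserves the violation. A set of diagonal pairs alone never violates \eqref{eq:whiteley}, so $H'$ contains the pair of a window. Deleting each $(d,d)$ which is the only pair with first coordinate $d$ also preserves the violation. What remains comes from a subsystem $S$ with $k_S+l_S>m_S+2l_S-2$, contrary to the count. Thus Whiteley's theorem applies. Since $A$ is continuous and strictly increasing, independence holds for an open dense set of thresholds.

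\medskip\noindent
{\em Truncated means.} Necessity follows by applying Theorem \ref{thm:stress} to each subsystem. The grid satisfies the count, because a bipartite graph on $2,3,4,5,6$ vertices has at most $1,2,4,6,9$ edges. If $f=q^{-3/2}$ on an interval, then every grid inside that interval is redundant by Lemmas \ref{lem:conic} and \ref{lem:grid}. This proves the ``only if'' part of (iii).

Now let $f$ be non-exceptional, so that no arc of $P$ lies on a conic. Non-redundancy is an open condition, since $\bm\Sigma$ is continuous in the thresholds. Density follows from this claim: if a graph $G$ satisfies the count, and its vertices $v$ are assigned disjoint open intervals $J_v\subset J$, then there are joints $P_v\in P(J_v)$ for which $G$ has no nonzero self-stress.

We use induction on the number of vertices. By the count, some vertex $v$ has degree at most three. If its degree is at most two, every self-stress vanishes on its edges, and we apply the induction hypothesis to $G-v$. So assume that $v$ has three neighbors $a,b,c$.

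Call a set $U$ of at least two vertices of $G-v$ {\em tight} if it spans $2|U|-3$ edges. No tight set contains all of $a,b,c$, since adding $v$ would violate the count. Suppose that each of the three pairs among $a,b,c$ lies in a tight set, and call these sets $U_1,U_2,U_3$. If two of them share at least two vertices, then the count for their intersection shows that their union is tight. Otherwise, $U_1\cup U_2\cup U_3$ has $\sum|U_i|-3$ vertices and at least $2\sum|U_i|-9$ edges, so it is tight. Both cases are impossible. Hence some pair, say $a,b$, lies in no tight set. Then $ab$ is not an edge, and $G-v+ab$ satisfies the count. Choose its joints by the induction hypothesis.

The {\em load} of an edge $xy$ assigns $P_y-P_x$ to $x$, assigns $P_x-P_y$ to $y$, and assigns zero to the other vertices. A self-stress is a linear dependence among loads. Let $\mathcal S$ be the span of the loads of $G-v$. These loads are independent, and the load of $ab$ is not in $\mathcal S$. Fix a linear functional $\ell$ that vanishes on $\mathcal S$ but not on the load of $ab$.

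For $z\in\R^2$, let $\beta_a(z),\beta_b(z),\beta_c(z)$ be its barycentric coordinates in the triangle $P_aP_bP_c$. Let $\Lambda(z)$ assign $\beta_i(z)(z-P_i)$ to $i\in\{a,b,c\}$ and zero to the other vertices. Suppose that $G$, with $P_v=z$, has a nonzero self-stress. Equilibrium at $v$ makes its values on $va,vb,vc$ proportional to the $\beta_i(z)$. The factor is nonzero, because $G-v$ has no nonzero self-stress. Equilibrium at the other vertices then gives $\Lambda(z)\in\mathcal S$, so $\ell(\Lambda(z))=0$.

The function $\ell(\Lambda(z))$ is a polynomial of degree at most two in $z$. It is not zero at the midpoint of $P_aP_b$, where $\Lambda$ is a quarter of the load of $ab$. So it cannot vanish on the whole arc $P(J_v)$. Choosing $P_v$ on this arc with $\ell(\Lambda(P_v))\ne0$ completes the induction.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:crit}]
Let $g=rf$, and let $\phi_j$ and $K_j$ be computed from $f$. Integration by parts gives
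\begin{equation}
\label{eq:parts}
\int_I\phi_j\,rf=\int_IK_j\,r'.
\end{equation}
So $\bm\mu(g)=\bm\mu(f)$ exactly when $r'$ is orthogonal to every $K_j$. The functions $r'$ and $(\log r)'$ have the same zeros. Any continuous $\rho$ is proportional to $r'$ for $r(t)=1+\varepsilon\int_{t_1}^t\rho$, which is positive for small $\varepsilon>0$. Hence (a) and (b) are equivalent.

We use the following theorem of Jones and Karlovitz (1970). For linearly independent continuous functions $K_1,\ldots,K_k$ on a compact interval, three properties are equivalent:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Every combination has at most $k-1$ sign changes, that is, at most $k$ runs.
\item For every partition into at most $k$ subintervals, some nonzero combination is alternately nonnegative and nonpositive on them.
\item The determinant $\det[K_i(s_j)]$ does not take both signs as $s_1<\cdots<s_k$ vary.
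\end{enumerate}

Assume (c), and let $\rho$ have at most $k-1$ zeros. By (2), some nonzero combination $K$ satisfies $K\rho\ge0$. Then $\int_IK\rho>0$, which proves (b).

Assume that (c) fails for some $f$. For a positive continuous $w$, put
\[
D(w):=\det\left[\int_IK_i(t)\,t^{j-1}w(t)\,dt\right]_{i,j=1}^k.
\]
If the $K_i$ are dependent, then $D\equiv0$. Otherwise (3) fails. As $w(t)\,dt$ tends weakly to a sum of unit masses at $s_1<\cdots<s_k$, the number $D(w)$ tends to $\det[K_i(s_j)]\prod_{i<j}(s_j-s_i)$. So $D$ takes both signs on a convex set, and again $D(w)=0$ for some positive $w$. Thus there is a nonzero polynomial $\pi$ of degree less than $k$ such that $\rho=w\pi$ is orthogonal to every $K_i$. Hence (b) fails.

For the last statement, form $r$ from this $\rho$, and let $T_j'(t)=t^{j-1}w(t)/r(t)$. The family $f\exp\{\bm\theta\cdot\bm T\}$ has order $k$. Up to constant factors it contains $f$ and $rf$, at different parameter values.
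\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exist}]
In this proof a prime denotes the derivative in $x$. The family \eqref{eq:expfam} has order $k$, so the map is injective. By \eqref{eq:parts},
\[
\frac{\partial\mu_j}{\partial\theta_i}=\frac1{p_j}\int_I\phi_jT_if_{\bm\theta}=\frac1{p_j}\int_IK_jT_i'.
\]
Lemma \ref{lem:crit}(b) shows that this Jacobian is nonsingular. So the map is a diffeomorphism onto an open subset of $\R^k$, and this holds for every base function $f_0\in\mathscr F$.

Next we describe $\mathcal M$. To $g\in\mathscr F$ assign its masses $\pi_i$ and first moments $\lambda_i$ on the cells. This vector lies in the open convex cone
\[
\mathcal C:=\{(\pi_i,\lambda_i)_{i<m}:\ t_i\pi_i<\lambda_i<t_{i+1}\pi_i\},
\]
and $\bm\mu(g)$ is a continuous function of it. Consider the vectors obtained from $g=wf_0$, with $w$ smooth and positive. They form a convex subset of $\mathcal C$. This subset is dense, since $wf_0$ can approximate any measure with one atom inside each cell. A dense convex subset of an open convex set in a Euclidean space is the whole set. Consequently $\mathcal M$ is the continuous image of $\mathcal C$, so it is connected, and each of its points equals $\bm\mu(wf_0)$ for some smooth $w>0$.

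To prove surjectivity, it remains to show that the image is closed in $\mathcal M$. Let $\bm\mu(f_{\bm\theta_\nu})\to\bm\mu(wf_0)$. By the first paragraph, applied with the base function $wf_0$, there are $\bm\beta_\nu\to0$ with $\bm\mu(wf_{\bm\beta_\nu})=\bm\mu(f_{\bm\theta_\nu})$ for large $\nu$. Since the system is identifying, the function
\[
\rho_\nu:=(\bm\theta_\nu-\bm\beta_\nu)\cdot\bm T'-w'/w
\]
has at least $k$ zeros in $I$. Suppose that $|\bm\theta_\nu|\to\infty$ along a subsequence. Along a further subsequence, $\rho_\nu/|\bm\theta_\nu|$ converges in $C^k(I)$ to $\bm a\cdot\bm T'$ with $|\bm a|=1$, and $k$ chosen zeros of $\rho_\nu$ converge. By Rolle's theorem, $\bm a\cdot\bm T'$ has at least $k$ zeros counted with multiplicity. This contradicts the assumption on $\bm T$. Thus $(\bm\theta_\nu)$ is bounded, and any limit point is mapped to $\bm\mu(wf_0)$.

If each $(t_i,t_{i+1})$ contains an observation, then the empirical masses and first moments of the cells form a point of $\mathcal C$. So $\widehat{\bm\mu}\in\mathcal M$, and the MTuM equations have exactly one solution. Finally, the $K_j$ are independent by Lemma \ref{lem:crit}(c), so the $\phi_j$ are independent and $\bm\Sigma$ is nonsingular. The delta method, applied to the inverse diffeomorphism, gives the last statement.
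\end{proof}

\end{appendices}

\end{document}
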